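\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\SDP}{\textup{SDP}}
\newcommand{\obj}{\textup{obj}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
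\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\unsat}{unsat}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{On lower bounds for approximate descriptions\\ of convex hulls of quadratic matrix programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under dual strict feasibility, the standard semidefinite program (SDP) relaxation of a quadratic matrix program (QMP) with $k$ columns and $m\leq k$ constraints is known to give the convex hull of the epigraph. We ask whether any tractable relaxation does better than the standard one when $m>k$. We consider bounded QMPs whose constraints bound squared Frobenius norms from above or below, and we measure error by relative constraint violation. For $m=\lfloor k^a\rfloor$ with $1<a<2$, the standard relaxation has worst-case error $(1+o(1))\sqrt{2\ln(m/k)/k}$. We construct instances on which every semidefinite description that improves this bound by a constant factor has superpolynomial size. For convex constraints, and assuming the nonuniform exponential time hypothesis, we show that no polynomial-time algorithm improves the worst-case error of the standard relaxation by a constant factor anywhere in the range $k<m=o(k^2)$. For $m=k+1$, this error is $1/k$ and the usual exponential time hypothesis suffices.
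\end{abstract}

\section{Introduction}
\label{sec:intro}

In a quadratic matrix program (QMP), the variable is a matrix $X\in\R^{r\times k}$ and every function has the form $\tr(X^\top AX)+2\ip{B,X}+c$. We study QMPs written as
\begin{align}
\label{eq:qmp}
\Opt:=\inf_{X\in\R^{r\times k}}\set{q_\obj(X):\,
\begin{array}{l}
p_i(X)\leq 1,\ \forall i\in I\\
p_i(X)\geq 1,\ \forall i\in[m]\setminus I
\end{array}},
\qquad p_i(X):=\norm{F_iX-G_i}^2.
\end{align}
Here, $\norm{\cdot}$ is the Frobenius norm, and $q_\obj(X)=\tr(X^\top A_\obj X)+2\ip{B_\obj,X}+c_\obj$ may be nonconvex. We call \eqref{eq:qmp} \emph{ellipsoidal} if $I=[m]$, so that all of its constraints are convex.

QMPs are among the main examples of nonconvex problems whose standard semidefinite program (SDP) relaxation is exact. Assume dual strict feasibility. Beck~\cite{beck} proves that the relaxation has the correct optimal value if $m\leq k$; see also \cite{bdt}. Wang and K\i l\i n\c{c}-Karzan~\cite{wk24} prove that, in the same range, the projected relaxation $\cS_\SDP$ equals the convex hull of the epigraph $\cS$. Both conclusions can fail for $m=k+1$ \cite{wk20}. Such examples concern one particular relaxation. They leave open whether cuts, higher levels of a hierarchy, or entirely different lifts can come much closer to $\conv(\cS)$ once $m>k$.

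To make this question quantitative, let $\cS(\epsilon)$ be the epigraph after every constraint is loosened by $\epsilon$. We say that a convex set $\cR$ has \emph{error at most $\epsilon$} if
\begin{align*}
\cS\subseteq\cR\subseteq\conv(\cS(\epsilon)).
\end{align*}
Upper bounds on constraint violation have a long history. Nemirovski, Roos, and Terlaky~\cite{nrt} obtain a bound of order $\ln m$ for concentric ellipsoids and $k=1$. So, Ye, and Zhang~\cite{syz} reduce an SDP solution to rank $k\geq \ln m$ with relative violation $O(\sqrt{(\ln m)/k})$, and Jain~\cite{jain} finds the sharp logarithmic term in the Johnson--Lindenstrauss setting. On the side of lower bounds, Bri\"et, de Oliveira Filho, and Vallentin~\cite{bov} prove conditional hardness results for rank-constrained problems on products of spheres, with the error measured in the objective. The work closest to ours is that of Jones and McPartlon~\cite{jm} on minimizing $\max_i\ip{a_i,u}$ over unit vectors $u$. They give an algorithm with an asymptotically optimal worst-case guarantee, and they show that the problem is NP-hard to approximate within some constant.

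In this paper, we prove lower bounds that apply to all small or efficient relaxations and that match the error of $\cS_\SDP$, leading constant included. They are stated in terms of the \emph{covering constant}
\begin{align}
\label{eq:rho}
\rho(k,m):=\max_{\substack{a_1,\dots,a_m\in\R^k\\ \norm{a_i}\leq 1}}\ \min_{\norm{u}=1}\ \max_{i\in[m]}\ \ip{a_i,u},
\end{align}
which is zero exactly when $m\leq k$. All of our QMPs satisfy a boundedness condition (Assumption~\ref{as:bounded}). Fix $\delta\in(0,1)$.
\begin{itemize}
\item Theorem~\ref{thm:size} is unconditional. For fixed $a>1$ and $m=\lfloor k^a\rfloor$, it gives QMPs on which every semidefinite description with error at most $(1-\delta)\rho(k,m)$ has size $k^{\omega(1)}$. These QMPs are diagonal and use both types of constraints in \eqref{eq:qmp}.
\item Theorem~\ref{thm:time} covers every polynomially bounded $m>k$ and uses only ellipsoidal QMPs. Under the nonuniform exponential time hypothesis, no polynomial-time algorithm achieves error $(1-\delta)\rho(k,m)$. For $m=k+1$ and $m=2k$, where $\rho(k,m)$ equals $1/k$ and $1/\sqrt k$, the usual hypothesis suffices.
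\end{itemize}
Proposition~\ref{prop:upper} shows that both theorems are sharp when $m=o(k^2)$: in this range, $\cS_\SDP$ has error at most $(1+o(1))\rho(k,m)$ on the relevant classes of QMPs. We prove the lower bounds in Section~\ref{sec:lower} and the matching upper bounds in Section~\ref{sec:upper}.

\subsection{Notation}
We write $[n]:=\set{1,\dots,n}$, and $e_j$ is the $j$th standard basis vector. For vectors and matrices alike, $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ are the entrywise Euclidean inner product and norm. The cone of $N\times N$ real positive semidefinite (PSD) matrices is $\mathbb{S}^N_+$. The \emph{PSD rank} of a nonnegative matrix $(M_{ij})$ is the least $N$ for which $M_{ij}=\ip{P_i,Q_j}$ with $P_i,Q_j\in\mathbb{S}^N_+$. Asymptotic notation refers to $k\to\infty$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Approximate descriptions}

The following assumption is in force throughout. It implies dual strict feasibility.

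\begin{assumption}
\label{as:bounded}
$\sum_{i\in I}F_i^\top F_i\succ 0$.
\end{assumption}

For $\epsilon\geq 0$, define
\begin{align*}
\cS(\epsilon):=\set{(X,t)\in\R^{r\times k}\times\R:\,
\begin{array}{l}
q_\obj(X)\leq t\\
p_i(X)\leq 1+\epsilon,\ \forall i\in I\\
p_i(X)\geq 1-\epsilon,\ \forall i\notin I
\end{array}},
\qquad \Opt(\epsilon):=\inf_{(X,t)\in\cS(\epsilon)}t,
\end{align*}
and put $\cS:=\cS(0)$. The projected standard relaxation and its value are
\begin{align*}
\cS_\SDP:=\set{(X,t):\,
\begin{array}{l}
\exists Y\in\mathbb{S}^r_+:\\
q_\obj(X)+\ip{A_\obj,Y}\leq t\\
p_i(X)+\ip{F_i^\top F_i,Y}\leq 1,\ \forall i\in I\\
p_i(X)+\ip{F_i^\top F_i,Y}\geq 1,\ \forall i\notin I
\end{array}},
\qquad \Opt_\SDP:=\inf_{(X,t)\in\cS_\SDP}t.
\end{align*}
Up to the scaling of $t$, this is the set studied in \cite{wk24}. Indeed, a PSD matrix of order $kr$ enters the vectorized relaxation only through the sum $Y$ of its $k$ diagonal blocks.

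\begin{definition}
A set has a \emph{semidefinite description of size $N$} if it is an affine image of the intersection of $\mathbb{S}^N_+$ with an affine subspace.
\end{definition}

The set $\cS_\SDP$ has such a description of size $r+k+m+1$. It uses $m+1$ slack variables and the matrix
\begin{align}
\label{eq:lifted}
\begin{pmatrix} I_k & X^\top\\ X & XX^\top+Y\end{pmatrix}\succeq 0.
\end{align}

\subsection{The covering constant}

For $m>k$, the number $\rho(k,m)$ is the cosine of the least angular radius with which $m$ equal caps cover the unit sphere of $\R^k$, and the maximum in \eqref{eq:rho} is attained by unit vectors. The function $\rho$ is nondecreasing in $m$ and nonincreasing in $k$. It is classical that $\rho(k,k+1)=1/k$, with the regular simplex as optimizer. Ivanov~\cite{ivanov} proves that $\rho(k,2k)=1/\sqrt{k}$, with the vectors $\pm e_j$ as optimizer. Between these two cases, $\rho(k,m)$ has order $\sqrt{m-k}/k$ \cite{tikhomirov}.

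The next lemma bounds $\rho$ from above when $\ell=1$, and we will use it for rounding when $\ell>1$. Its use of \v{S}id\'ak's inequality follows Gluskin~\cite{gluskin}.

\begin{lemma}
\label{lem:frame}
Let $m>k$, $0<\tau\leq 1/10$, and $k':=k-\ell$, and suppose $\tau^2k'\geq\max\set{\ell,4}$. For any $D_1,\dots,D_m\in\R^{\ell\times k}$ of norm at most one, there exists $Z\in\R^{\ell\times k}$ with $ZZ^\top=I_\ell$ and
\begin{align*}
\left|\ip{D_i,Z}\right|\leq\frac{1}{1-\sqrt{8\tau}}\sqrt{\frac{2}{k'}\ln\frac{8m}{\tau^2k'}},\quad\forall i\in[m].
\end{align*}
\end{lemma}
\begin{proof}
Define $\lambda>0$ by $e^{-\lambda^2/2}=\tau^2k'/(8m)$. We first show that for any $D'_1,\dots,D'_m\in\R^{\ell\times k}$ and any $k'$-dimensional subspace $E\subseteq\R^k$, some $W\in\R^{\ell\times k}$ with rows in $E$ satisfies
\begin{align}
\label{eq:step}
0\preceq I_\ell-WW^\top\preceq 8\tau I_\ell
\quad\text{and}\quad
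\left|\ip{D_i',W}\right|\leq\lambda\norm{D_i'}/\sqrt{k'},\ \forall i\in[m].
\end{align}
Let $G$ have independent standard Gaussian rows in $E$. By \v{S}id\'ak's inequality~\cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, $|\ip{D_i',G}|\leq\lambda\norm{D_i'}$ holds for all $i$ with probability at least $(1-e^{-\lambda^2/2})^m\geq e^{-\tau^2k'/4}$. By \cite[Theorem II.13]{ds}, all singular values of $G$ are within $\sqrt{\ell}+\tau\sqrt{k'}\leq 2\tau\sqrt{k'}$ of $\sqrt{k'}$, except with probability at most $2e^{-\tau^2k'/2}<e^{-\tau^2k'/4}$. Thus, some $G$ has both properties, and $W:=G/((1+2\tau)\sqrt{k'})$ satisfies \eqref{eq:step}.

Now set $Z_0:=0$. Given $Z_j$, let $R_j:=(I_\ell-Z_jZ_j^\top)^{1/2}$. Choose $W_j$ as in \eqref{eq:step}, with $D_i'=R_jD_i$ and with $E$ orthogonal to the rows of $Z_j$, and let $Z_{j+1}:=Z_j+R_jW_j$. Then,
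\begin{align*}
I_\ell-Z_{j+1}Z_{j+1}^\top=R_j(I_\ell-W_jW_j^\top)R_j.
\end{align*}
By induction, $R_j$ is well defined and $R_j\preceq(8\tau)^{j/2}I_\ell$. Therefore, $Z_j$ converges to a matrix $Z$ with $ZZ^\top=I_\ell$ and $|\ip{D_i,Z}|\leq\sum_{j\geq 0}(8\tau)^{j/2}\lambda/\sqrt{k'}$.
\end{proof}

We collect the properties of $\rho$ that we need. Estimates such as (c) are known (see \cite{jm}); we include a proof for our range of parameters.

\begin{lemma}
\label{lem:rho}
For $m>k$, write $\Theta(k,m):=\rho(k,m)^{-2}$.
\begin{enumerate}[(a)]
\item If $m>k\geq 2$, then $\rho(k-1,m-1)\geq\rho(k,m)$.
\item If $m_1>k_1$ and $m_2>k_2$, then $\Theta(k_1+k_2,m_1+m_2)\leq\Theta(k_1,m_1)+\Theta(k_2,m_2)$.
\item If $m/k\to\infty$ and $m\leq k^{O(1)}$, then $\rho(k,m)=(1+o(1))\sqrt{2\ln(m/k)/k}$.
\item If $m/k\to\alpha\in[2,\infty)$ and $b$ is a fixed positive integer, then $\rho(k-b,m)\leq(1+o(1))\rho(k,m)$.
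\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take optimal vectors in \eqref{eq:rho} and project $a_1,\dots,a_{m-1}$ onto a hyperplane orthogonal to $a_m$. For unit $u$ in this hyperplane, the maximum in \eqref{eq:rho} is positive, so it is attained at some $i<m$.

For (b), place two optimal configurations in orthogonal subspaces. If $\max_i\ip{a_i,(u_1,u_2)}=\xi$, then $\norm{u_j}^2\leq\xi^2\Theta(k_j,m_j)$ for $j=1,2$. Add these inequalities.

The upper bound in (c) is Lemma~\ref{lem:frame} with $\ell=1$ and arbitrarily small fixed $\tau$. For the lower bound, fix $\eta\in(0,1)$ and put $L:=\ln(m/k)$, $b:=\lceil L^2\rceil$, and $N:=\lfloor m/k\rfloor$. Draw $N$ independent standard Gaussian vectors $g_i\in\R^b$. They all have norm at most $(1+\eta)\sqrt b$, except with probability at most $Ne^{-\eta^2b/2}=o(1)$. For a fixed unit vector $u$ and large $L$, the Gaussian tail estimate gives
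\begin{align*}
\Pr\left[\max_i\ip{g_i,u}<(1-\eta)\sqrt{2L}\right]\leq\exp\left(-Ne^{-((1-\eta)^2+o(1))L}\right)\leq\exp(-e^{\eta L}).
\end{align*}
A union bound over a $(1/b)$-net of size at most $(3b)^b$ yields $\rho(b,N)\geq\frac{1-\eta}{1+\eta}\sqrt{2L/b}-1/b$. Apply (b) to $\lceil k/b\rceil$ copies of this configuration, and note that $b=o(k)$ and $\lceil k/b\rceil N\leq m$.

For (d), let $\theta:=\liminf\Theta(k-b,m)/k$. Lemma~\ref{lem:frame} gives $\theta>0$, while (b) and $\Theta(2,3)=4$ give $\theta<\infty$. Fix $\eta\in(0,1)$. Among the pairs $(k-b,m)$, choose one, say $(k_0,m_0)$, with
\begin{align*}
\Theta(k_0,m_0)/k_0\leq\theta+\eta\quad\text{and}\quad(1-\eta)m_0/k_0+3\eta/2<\alpha.
\end{align*}
Combine $\lceil(1-\eta)k/k_0\rceil$ copies of $(k_0,m_0)$ with $\lceil\eta k/2\rceil$ copies of $(2,3)$. For large $k$, this uses at most $m$ vectors in dimension at least $k$. By (b), $\limsup\Theta(k,m)/k\leq\theta+3\eta$. As $\eta$ is arbitrary, (d) follows.
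\end{proof}

\section{Lower bounds}
\label{sec:lower}

Both of our constructions start from a QMP with a single row $w\in\R^k$. For a unit vector $a$, we have
\begin{align}
\label{eq:ball}
\tfrac12\norm{w+a}^2=1+\sigma(w)+\ip{a,w},\quad\text{where}\quad\sigma(w):=\tfrac12\left(\norm{w}^2-1\right).
\end{align}
Let $m>k$, take optimal unit vectors in \eqref{eq:rho}, and minimize $-\sigma(w)$ subject to $\frac12\norm{w+a_i}^2\leq1$. The choice $w=0$, $Y=1$ shows that $\Opt_\SDP\leq0$. By \eqref{eq:ball}, every $w$ with $\sigma(w)\geq0$ violates some constraint by at least $\rho(k,m)$. Thus, the error of $\cS_\SDP$ can be as large as $\rho(k,m)$.

To defeat other relaxations, we apply these constraints to all but a small number $d$ of the columns. A violation slightly below the covering constant then forces a small constant fraction of the norm of $w$ into the $d$ reserved columns. There, we place a problem that remains hard even when only this small fraction is guaranteed.

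\subsection{Semidefinite descriptions of polynomial size}

We use three results from the literature.

\begin{fact}[{\cite{gpt}; see also \cite{lrs}}]
\label{fact:factor}
Suppose $\cR$ has a semidefinite description of size $N$. If finitely many affine functions $\psi_i$ are nonnegative on $\cR$ and finitely many points $z_j$ lie in $\cR$, then the matrix $(\psi_i(z_j))$ has PSD rank at most $N+1$.
\end{fact}

\begin{fact}[Lee, Raghavendra, and Steurer~\cite{lrs}]
\label{fact:lrs}
Suppose $f:\set{0,1}^M\to\R_+$ does not agree on $\set{0,1}^M$ with any sum of squares of polynomials of degree at most $D$. Then, there is a constant $C_f>0$ such that for all $n\geq2M$, the matrix $(f(x_S))$, indexed by the $M$-subsets $S\subseteq[n]$ and the points $x\in\set{0,1}^n$, has PSD rank at least $C_f(n/\log n)^{D/4}$.
\end{fact}

A \emph{3-XOR system} is a list of linear equations modulo two, each in three variables. We write $\unsat(z)$ for the fraction of its equations that an assignment $z$ violates.

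\begin{fact}[Grigoriev~\cite{grigoriev}, Schoenebeck~\cite{schoenebeck}]
\label{fact:xor}
For every $D$ and all large $M$, there is a 3-XOR system in $M$ variables with the following properties. Every assignment has $\unsat(z)\geq1/3$. Moreover, some linear functional $\tilde\E$ on the functions on $\set{0,1}^M$ satisfies $\tilde\E[1]=1$, $\tilde\E[\unsat]=0$, and $\tilde\E[g^2]\geq0$ for all $g$ of degree at most $D$.
\end{fact}

Fix a positive integer $s$ and put $d:=2^{3s}$. Consider a family of vectors $\mu_T\in\R^d$, one for each set $T$ of $3s$ variables, with coordinates indexed by the assignments to $T$. We call the family \emph{consistent} if each $\mu_T$ is a probability distribution and any two have the same marginal on their common variables. These are the Sherali--Adams constraints. We write them as a list of inequalities
\begin{align}
\label{eq:sa}
\psi(\mu_T,\mu_{T'})\leq0,
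\end{align}
where $T=T'$ is allowed and each $\psi$ is affine with all coefficients in $\set{0,\pm1}$. There are $O(d)$ inequalities for each pair $T,T'$.

The next lemma shows that a small lower bound on the norms $\norm{\mu_T}$ suffices for rounding. Its proof is a conditioning argument of the kind used in direct product testing~\cite{dg} and in global correlation rounding~\cite{brs}.

\begin{lemma}
\label{lem:decode}
Let $(\mu_T)$ be a consistent family on the variables of a 3-XOR system with at least $3s$ variables. Suppose $\norm{\mu_T}^2\geq0.9^s$ for all $T$, and every equation holds with probability one under the marginal on its variables. Then, some assignment has $\unsat(z)\leq1/5$.
\end{lemma}
\begin{proof}
Consistency defines a marginal $\mu_U$ for every $U$ with $|U|\leq3s$. Marginalizing cannot decrease the Euclidean norm, so $\norm{\mu_U}^2\geq0.9^s$. Draw equations $C_1,\dots,C_s$ independently and uniformly, identify each with its set of variables, and let $\pi_j:=\E\norm{\mu_{C_1\cup\dots\cup C_j}}^2$. As $\pi_0=1$ and $\pi_s\geq0.9^s$, we have $\pi_{j+1}\geq0.9\,\pi_j$ for some $j<s$.

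For $|U|\leq 3s-3$, let $\mu_{C\mid\omega}$ be the distribution on $C$ conditioned on the assignment $\omega$ to $U$. Then,
\begin{align*}
\norm{\mu_{U\cup C}}^2=\sum_{\omega:\,\mu_U(\omega)>0}\mu_U(\omega)^2\,\norm{\mu_{C\mid\omega}}^2.
\end{align*}
By averaging, there exist such $U$ and $\omega$ with $\E_C\norm{\mu_{C\mid\omega}}^2\geq0.9$. Hence, at least $4/5$ of the equations have $\norm{\mu_{C\mid\omega}}^2>1/2$. For each of them, $\mu_{C\mid\omega}$ has an atom of mass greater than $1/2$, and this atom satisfies the equation. Let $z$ give each variable its more likely value conditioned on $\omega$. Every one of these atoms agrees with $z$.
\end{proof}

\begin{theorem}
\label{thm:size}
Fix $a>1$ and $\delta\in(0,1)$, and let $m=\lfloor k^a\rfloor$. For all large $k$, there is a QMP \eqref{eq:qmp} satisfying Assumption~\ref{as:bounded}, with $r\leq k$, $q_\obj=0$, and every $F_i^\top F_i$ diagonal, for which the following holds. If
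\begin{align*}
\cS\subseteq\cR\subseteq\conv\big(\cS((1-\delta)\rho(k,m))\big),
\end{align*}
then every semidefinite description of $\cR$ has size $k^{\omega(1)}$.
\end{theorem}
\begin{proof}
Let $\epsilon:=(1-\delta)\rho(k,m)$, and note that $\epsilon\to0$. Choose $s$ with $0.9^s\leq\delta/2$, and set
\begin{align*}
d:=2^{3s},\quad\beta:=\min\set{\tfrac12,\delta(a-1)},\quad n:=\lfloor k^{\beta/(3s)}\rfloor,\quad r:=\binom{n}{3s}\leq k^\beta,\quad m':=\left\lfloor\frac{m}{4r}\right\rfloor.
\end{align*}
Let $a_1,\dots,a_{m'}\in\R^{k-d}$ be unit vectors attaining $\rho':=\rho(k-d,m')$. Since $\ln(m'/(k-d))\geq(1-\delta-o(1))\ln(m/k)$, Lemma~\ref{lem:rho}(c) gives
\begin{align}
\label{eq:ratio}
(\epsilon/\rho')^2\leq1-\delta+o(1).
\end{align}

\emph{The instance.} The matrix $X$ has one row $w_T=(\mu_T,z_T)\in\R^d\times\R^{k-d}$ for each $3s$-subset $T\subseteq[n]$. Write $\sigma_T:=\sigma(w_T)$. We impose
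\begin{align}
1+\sigma_T+\ip{a_i,z_T}&=1&&\text{for all }T\text{ and all }i\in[m'],\label{eq:con1}\\
1+\tfrac12(\sigma_T+\sigma_{T'})+\tfrac1{4d}\,\psi(\mu_T,\mu_{T'})&\leq1&&\text{for each inequality in \eqref{eq:sa}},\label{eq:con2}
\end{align}
and we count each equation as two inequalities. The left side of \eqref{eq:con1} is $\frac12\norm{w_T+(0,a_i)}^2$. Completing squares shows that the left side of \eqref{eq:con2} is at least $\frac12-\frac1{4d}-\frac1{8d}>0$ everywhere, so it too has the form $\norm{FX-G}^2$ with $F^\top F$ diagonal. Assumption~\ref{as:bounded} follows from \eqref{eq:con1}. The number of constraints is $2rm'+O(dr^2)\leq m/2+O(k)\leq m$, and we repeat constraints to obtain exactly $m$.

For $x\in\set{0,1}^n$, let $X^x$ be the matrix in which $\mu_T$ is the point mass at $x_T$ and $z_T=0$. Then, $(X^x,0)\in\cS$.

\emph{The loosened set.} Let $(X,t)\in\cS(\epsilon)$. Then, $|\sigma_T+\ip{a_i,z_T}|\leq\epsilon$ for all $i$. Some $\ip{a_i,z_T}$ is at least $\rho'\norm{z_T}$ and some is at most $-\rho'\norm{z_T}$, so $|\sigma_T|+\rho'\norm{z_T}\leq\epsilon$. We combine this with \eqref{eq:ratio}, \eqref{eq:con2}, and the identity $\norm{\mu_T}^2=1+2\sigma_T-\norm{z_T}^2$. For large $k$, we obtain
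\begin{align}
\label{eq:loose}
\delta/2\leq\norm{\mu_T}^2\leq3\quad\text{and}\quad\psi(\mu_T,\mu_{T'})\leq8d\epsilon
\end{align}
for every $T$ and every inequality in \eqref{eq:sa}.

\emph{Valid inequalities.} Fix any positive integer $D$, and take a system from Fact~\ref{fact:xor} with $M\geq3s$ variables. For each equation $C$, choose a $3s$-subset $T(C)\subseteq[M]$ containing it. For a family $\mu=(\mu_T)_{T\subseteq[M]}$, let $u(\mu)$ be the average over $C$ of the sum of the coordinates of $\mu_{T(C)}$ that violate $C$. The function $u$ is linear.

By Lemma~\ref{lem:decode}, $u$ is positive on the compact set of families that satisfy \eqref{eq:loose} with $0$ in place of $\epsilon$. By compactness, there are $c_0,\epsilon_0>0$ such that $u\geq c_0$ on all families that satisfy \eqref{eq:loose} with $\epsilon_0$ in place of $\epsilon$. These constants do not depend on $k$.

For an $M$-subset $S\subseteq[n]$, identify $S$ with $[M]$ in increasing order and define
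\begin{align*}
\psi_S(X,t):=u\big((\mu_T)_{T\subseteq S}\big)-c_0.
\end{align*}
For large $k$, each $\psi_S$ is nonnegative on $\cS(\epsilon)$, and hence on $\cR$. Furthermore, $\psi_S(X^x,0)=f(x_S)$, where $f:=\unsat-c_0$. In particular, $f\geq0$. As $\tilde\E[f]=-c_0<0$, the function $f$ is not a sum of squares of polynomials of degree at most $D$.

Facts~\ref{fact:factor} and~\ref{fact:lrs} now show that the size $N$ of any semidefinite description of $\cR$ satisfies
\begin{align*}
N+1\geq C_f(n/\log n)^{D/4}
\end{align*}
for large $k$. Neither the QMP nor the exponent $\beta/(3s)$ depends on $D$, so $N=k^{\omega(1)}$.
\end{proof}

\begin{remark}
The feasible matrices of this QMP are exactly the $2^n$ matrices $X^x$, so a lower bound for \emph{exact} descriptions follows directly from \cite{lrs}. What Theorem~\ref{thm:size} adds is that the bound survives up to the error $(1-\delta)\rho(k,m)$.
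\end{remark}

\subsection{Polynomial-time algorithms}

The preceding construction spends more than $k$ constraints on each of many rows. To reach $m=k+1$, we use one such row and spend a single constraint on each reserved column.

\begin{definition}
Given functions $m=m(k)$ and $\epsilon=\epsilon(k)$, the problem $\Gap(m,\epsilon)$ is the following. The input is an ellipsoidal QMP with rational data, $k$ columns, and $m(k)$ constraints that satisfies Assumption~\ref{as:bounded}. The task is to distinguish $\Opt\leq0$ from $\Opt(\epsilon)>1$.
\end{definition}

Approximately minimizing $t$ over any set with error at most $\epsilon$ solves $\Gap(m,\epsilon)$. Hardness of this problem therefore applies to every efficiently solvable relaxation, semidefinite or otherwise.

The \emph{exponential time hypothesis} (ETH) states that 3-SAT on inputs of length $n$ cannot be solved in time $2^{o(n)}$, where length counts variables and clauses. Its \emph{nonuniform} version states that there are no circuits of size $2^{o(n)}$. For a matrix $H$ with rows $h_1,\dots,h_d$, the square of its $2\to4$ norm is
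\begin{align*}
\nu(H):=\max_{\norm{v}=1}\Big(\sum_{j=1}^d\ip{h_j,v}^4\Big)^{1/2}.
\end{align*}

\begin{fact}[{Barak et al.~\cite[Theorems 2.5 and 9.4]{bbhksz}}]
\label{fact:24}
For every constant $C$, 3-SAT on inputs of length $n$ reduces in time $2^{o(n)}$ to approximating $\nu(H)$ within a factor of $C$.
\end{fact}

\begin{theorem}
\label{thm:time}
Fix $\delta\in(0,1)$, and suppose $k<m(k)\leq k^{O(1)}$. Under nonuniform ETH, there is no polynomial-time algorithm for $\Gap(m,(1-\delta)\rho(k,m))$. For $m=k+1$ and for $m=2k$, the same conclusion holds under ETH.
\end{theorem}
\begin{proof}
Fix a rational $\eta\in(0,\delta/5]$. Given a rational matrix $H\in\R^{d\times n}$, we will reduce the task of distinguishing $\nu(H)\geq1$ from $\nu(H)\leq\eta^2/2$ to the gap problem. This suffices by Fact~\ref{fact:24}, as solving that task for polynomially many scalings of $H$ approximates $\nu(H)$ within a constant factor. After appending small multiples of the basis vectors and zero rows, we may assume that $H$ has full column rank and that $d$ is large.

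Let $k:=d^3$. By Lemma~\ref{lem:frame}, $\rho(k,m)=O(\sqrt{(\ln k)/k})$, so $\rho(k,m)<\eta^2/(10d)$. By Lemma~\ref{lem:rho}(a), $\rho(k-d,m-d)\geq\rho(k,m)$. Hence, there are a rational number $\bar\rho\in[(1-\eta)\rho(k,m),\rho(k,m)]$ and rational unit vectors $a_1,\dots,a_{m-d}\in\R^{k-d}$, all of polynomial bit size, with
\begin{align}
\label{eq:cover}
\max_i\ip{a_i,z}\geq\bar\rho\norm z,\quad\forall z\in\R^{k-d}.
\end{align}
These data depend only on $k$, so they can be built into a circuit. For $m=k+1$ or $m=2k$, they can be computed in polynomial time, from a regular simplex or from the vectors $\pm e_j$ respectively. This is the only use of nonuniformity.

\emph{The instance.} The matrix $X$ consists of a row $w=(y,z)\in\R^d\times\R^{k-d}$ and a block $V\in\R^{n\times k}$. Write
\begin{align*}
\sigma:=\sigma(w)\quad\text{and}\quad g_j:=\sigma-y_j+\norm{V^\top h_j}^2,\ \forall j\in[d].
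\end{align*}
The $m$ constraints are
\begin{align*}
\tfrac12\norm{w+(0,a_i)}^2&=1+\sigma+\ip{a_i,z}\leq1,&&\forall i\in[m-d],\\
\tfrac12\norm{w-e_j}^2+\norm{V^\top h_j}^2&=1+g_j\leq1,&&\forall j\in[d],
\end{align*}
and the objective is
\begin{align*}
q_\obj(X):=\norm V^2-1-\frac1{\eta\bar\rho}\Big(\sigma+\frac\eta d\sum_{j=1}^dg_j\Big).
\end{align*}
This is an ellipsoidal QMP. It satisfies Assumption~\ref{as:bounded} because $H$ has full column rank.

\emph{Suppose $\nu(H)\geq1$.} Choose $v$ with $\norm v\leq1$ and $\sum_j\ip{h_j,v}^4=1$. Set $V=ve_1^\top$, $y_j=\ip{h_j,v}^2$, and $z=0$. Then, $\sigma=0$ and $g_j=0$ for all $j$, so $\Opt\leq0$.

\emph{Suppose $\nu(H)\leq\eta^2/2$.} Let $\epsilon:=(1-4\eta)\bar\rho\geq(1-\delta)\rho(k,m)$. Assume for contradiction that $(X,1)\in\cS(\epsilon)$. The constraints and \eqref{eq:cover} give
\begin{align*}
\epsilon-\sigma\geq\bar\rho\norm z\quad\text{and}\quad\epsilon-g_j\geq0,\ \forall j\in[d].
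\end{align*}
The inequality $q_\obj(X)\leq1$ gives
\begin{align*}
\eta\bar\rho\norm V^2+(\epsilon-\sigma)+\frac\eta d\sum_{j=1}^d(\epsilon-g_j)\leq2\eta\bar\rho+(1+\eta)\epsilon\leq(1-\eta)\bar\rho.
\end{align*}
The three terms on the left are nonnegative, so each is at most $(1-\eta)\bar\rho$. Therefore,
\begin{align*}
\norm V^2\leq\frac1\eta,\qquad\norm z\leq1-\eta,\qquad|\sigma|\leq\bar\rho,\qquad\sum_{j=1}^d|g_j|\leq\frac{2d\bar\rho}\eta.
\end{align*}
By the triangle inequality over the columns of $V$, the vector $(\norm{V^\top h_j}^2)_{j\in[d]}$ has norm at most $\nu(H)\norm V^2\leq\eta/2$. As $y_j=\norm{V^\top h_j}^2+\sigma-g_j$, it follows that $\norm y\leq\eta/2+3d\bar\rho/\eta$. We arrive at
\begin{align*}
1-2\bar\rho\leq\sqrt{1+2\sigma}=\norm w\leq\norm y+\norm z\leq1-\frac\eta2+\frac{3d\bar\rho}\eta,
\end{align*}
which contradicts $\bar\rho<\eta^2/(10d)$. The value $\Opt(\epsilon)$ is attained, so $\Opt(\epsilon)>1$.
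\end{proof}

\begin{remark}
For $m\leq k$, the standard relaxation has error zero~\cite{wk24}. Theorem~\ref{thm:time} shows that, under ETH, one more convex constraint already rules out error $(1-\delta)/k$ for every polynomial-time method. The block $V$ is essential here. The spherical problem in \cite{jm} corresponds to a single row, and for a covering by $k+1$ vectors it can be solved by examining the vertices of a simplex.
\end{remark}

\section{Matching upper bounds}
\label{sec:upper}

We now show that the standard relaxation attains the bounds of Section~\ref{sec:lower} when $m=o(k^2)$.

\begin{proposition}
\label{prop:upper}
Suppose Assumption~\ref{as:bounded} holds.
\begin{enumerate}[(a)]
\item If the QMP is ellipsoidal and $m\leq2k+2$, then $\cS_\SDP$ has error at most $\rho(k,m)$.
\item If $2k+2<m=o(k^2)$, then $\cS_\SDP$ has error at most $(1+o(1))\rho(k,m)$. The $o(1)$ term depends only on $k$ and $m$.
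\end{enumerate}
\end{proposition}

We begin with two reductions. First, it suffices to prove $\Opt(\epsilon)\leq\Opt_\SDP$ for every objective, where $\epsilon$ is the claimed error and $\cS_\SDP$ is nonempty. Indeed, $\conv(\cS(\epsilon))$ is then the sum of a nonempty compact convex set and a vertical ray. It is therefore an intersection of halfspaces $t+2\ip{B,X}\geq c$, and each of them contains $\cS_\SDP$ by the inequality for the objective $q_\obj+2\ip{B,\cdot}$.

Second, the feasible matrices \eqref{eq:lifted} form a compact set defined by $\binom{k+1}2$ equations and $m$ inequalities. By Pataki's bound~\cite{pataki}, an optimal extreme point has rank $k+\ell$ with $\binom{k+\ell+1}2\leq\binom{k+1}2+m$. In other words, the SDP has an optimal solution $(X,Y)$ for which $\ell:=\operatorname{rank}(Y)$ satisfies
\begin{align}
\label{eq:pataki}
k\ell+\binom{\ell+1}2\leq m.
\end{align}
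We fix such a solution for both parts of the proof.

\subsection{At most $2k+2$ constraints}

We need to know that moving a ball off center does not improve on \eqref{eq:rho}.

\begin{lemma}
\label{lem:offcenter}
Let $P\subseteq\R^k$ be defined by $m$ linear inequalities. If $P$ contains a closed ball of radius $\rho(k,m)$, then $P$ is not contained in the open unit ball.
\end{lemma}
\begin{proof}
Suppose otherwise, and write $\rho:=\rho(k,m)$. As $P$ is nonempty and bounded, $m>k$, and we have $0<\rho<1$. After a rotation, the inner ball has center $\zeta e_1$ with $0\leq\zeta<1$. Choose $s\in[0,1)$ with $s(1-\rho^2)/(1-s^2\rho^2)=\zeta$. For $x=(x_1,\bar x)$, define
\begin{align*}
\pi(x):=\frac{(x_1-s,\ \sqrt{1-s^2}\,\bar x)}{1-sx_1}.
\end{align*}
The identity $1-\norm{\pi(x)}^2=(1-s^2)(1-\norm x^2)/(1-sx_1)^2$ shows that $\pi$ is a projective bijection of the open unit ball. With $\theta:=(1-s^2)/(1-s^2\rho^2)\leq1$, completing the square gives
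\begin{align*}
\norm{\pi(x)}\leq\rho\quad\iff\quad\frac{(x_1-\zeta)^2}{\theta^2}+\frac{\norm{\bar x}^2}\theta\leq\rho^2.
\end{align*}
This ellipsoid lies in the inner ball. Thus, $\pi(P)$ is a polytope with at most $m$ facets that contains the centered ball of radius $\rho$ and contains no unit vector. Its unit facet normals satisfy $\max_i\ip{a_i,u}>\rho$ for every unit $u$, contradicting \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
By \eqref{eq:pataki}, we can write $Y=yy^\top$. We move from $X$ to $X+yw^\top$ with $w\in\R^k$; these are the rounding directions used in \cite{wk24}. If $q$ is any of $q_\obj,p_1,\dots,p_m$ and $A$ is the matrix of its quadratic part, then
\begin{align*}
q(X+yw^\top)=q(X)+2\ip{\beta_q,w}+\alpha_q\norm w^2,\quad\text{where}\quad\alpha_q:=\ip{A,Y}
\end{align*}
and $\beta_q\in\R^k$. If $\alpha_\obj\geq0$, then $X$ itself is feasible and $q_\obj(X)\leq\Opt_\SDP$.

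Otherwise, let $c:=-\beta_\obj/\alpha_\obj$, and let $\cB$ be the ball $\set{w:\norm w^2\leq1+2\ip{c,w}}$, which contains $0$ in its interior. On the boundary of $\cB$, the function $q(X+yw^\top)$ agrees with the affine function
\begin{align*}
\psi_q(w):=q(X)+\alpha_q+2\ip{\beta_q+\alpha_qc,w}.
\end{align*}
For the objective, $\psi_q$ is the constant $\Opt_\SDP$. For a constraint, $\psi_{p_i}(0)\leq1$, and $\psi_{p_i}$ is nonnegative on the boundary of $\cB$ and hence on $\cB$. Writing $\rho:=\rho(k,m)$, we deduce that
\begin{align*}
\psi_{p_i}(-\rho w)=(1+\rho)\psi_{p_i}(0)-\rho\,\psi_{p_i}(w)\leq1+\rho,\quad\forall w\in\cB.
\end{align*}
Thus, $P:=\set{w:\psi_{p_i}(w)\leq1+\rho,\ \forall i\in[m]}$ contains $-\rho\cB$. By Lemma~\ref{lem:offcenter}, applied after translating and scaling, $P$ is not contained in the interior of $\cB$. As $0\in P$, some $w\in P$ lies on the boundary of $\cB$. For this $w$, we have $(X+yw^\top,\Opt_\SDP)\in\cS(\rho)$.
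\end{proof}

\subsection{Up to $o(k^2)$ constraints}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
Passing to subsequences, we may assume that $m/k\to\alpha\in[2,\infty]$. By \eqref{eq:pataki}, for large $k$ we can write $Y=UU^\top$ with $U\in\R^{r\times\ell}$, where we now take $\ell:=\lfloor m/k\rfloor$ if $\alpha=\infty$ and $\ell:=\lfloor\alpha\rfloor+1$ otherwise.

Let $s_i:=p_i(X)+\norm{F_iU}^2$, so that $s_i\leq1$ for $i\in I$ and $s_i\geq1$ for $i\notin I$. Whenever $Z\in\R^{\ell\times k}$ satisfies $ZZ^\top=I_\ell$, we have
\begin{align*}
q_\obj(X+UZ)=\Opt_\SDP+\ip{D_\obj,Z}\quad\text{and}\quad p_i(X+UZ)=s_i\left(1+\ip{D_i,Z}\right).
\end{align*}
Here, $D_\obj:=2U^\top(A_\obj X+B_\obj)$ and $D_i:=2(F_iU)^\top(F_iX-G_i)/s_i$, with $D_i:=0$ if $s_i=0$. Note that $\norm{D_i}\leq1$. It suffices to find such a $Z$ with $\ip{D_\obj,Z}\leq0$, with $\ip{D_i,Z}\leq\epsilon$ for $i\in I$, and with $-\ip{D_i,Z}\leq\epsilon$ for $i\notin I$, where $\epsilon=(1+o(1))\rho(k,m)\leq 1$.

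Suppose $\alpha=\infty$. Since $\ell=o(k)$, Lemma~\ref{lem:frame} applies with any fixed $\tau$. Together with Lemma~\ref{lem:rho}(c), it gives $Z$ with $|\ip{D_i,Z}|\leq(1+o(1))\rho(k,m)$ for all $i$. One of $Z$ and $-Z$ is as required.

Suppose $\alpha<\infty$, so that $\ell$ is fixed. Let $k_1$ be the largest multiple of $2^\ell$ that is at most $k$. The $k_1\times k_1$ matrices
\begin{align*}
J_j:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{k_1/2^j},\quad j\in[\ell],
\end{align*}
are symmetric, orthogonal, and pairwise anticommuting. For a unit vector $v\in\R^{k_1}$, the matrix $Z(v)$ with rows $(J_jv,0)$ therefore satisfies $Z(v)Z(v)^\top=I_\ell$. Write $\ip{D_i,Z(v)}=\ip{a_i,v}$. As $p_i\geq0$, we have $1+\ip{a_i,v}\geq0$ for all unit $v$, so $\norm{a_i}\leq1$. Restrict $v$ to a hyperplane on which $\ip{D_\obj,Z(v)}=0$. Apply \eqref{eq:rho} to the projections of $a_i$ for $i\in I$ and of $-a_i$ for $i\notin I$. This gives the required $Z$ with
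\begin{align*}
\epsilon=\rho(k_1-1,m)\leq\rho(k-2^\ell,m)\leq(1+o(1))\rho(k,m),
\end{align*}
where the last step is Lemma~\ref{lem:rho}(d).
\end{proof}

\subsection{The resulting thresholds}

Theorem~\ref{thm:size}, Proposition~\ref{prop:upper}(b), and Lemma~\ref{lem:rho}(c) give the following.

\begin{corollary}
Fix $a\in(1,2)$ and $\delta\in(0,1)$. Let $m=\lfloor k^a\rfloor$ and $\epsilon^*:=\sqrt{2(a-1)(\ln k)/k}$, with $k$ large. Every QMP \eqref{eq:qmp} satisfying Assumption~\ref{as:bounded} has a semidefinite description of size $r+k+m+1$ with error at most $(1+\delta)\epsilon^*$. For some such QMPs with $r\leq k$, error $(1-\delta)\epsilon^*$ requires size $k^{\omega(1)}$.
\end{corollary}

\begin{corollary}
Fix $\delta\in(0,1)$, and suppose $k<m(k)=o(k^2)$. For large $k$, the standard relaxation solves $\Gap(m,(1+\delta)\rho(k,m))$ in polynomial time. Under nonuniform ETH, no polynomial-time algorithm solves $\Gap(m,(1-\delta)\rho(k,m))$. Under ETH alone, the threshold is $1/k$ for $m=k+1$ and $1/\sqrt k$ for $m=2k$.
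\end{corollary}
\begin{proof}
In view of Theorem~\ref{thm:time}, it remains to account for numerical precision. Let $\xi:=\delta/(6k)$. By Assumption~\ref{as:bounded}, the SDP has a bounded feasible region, even with loosened constraints, and the bound has polynomial bit size. In polynomial time, the ellipsoid method either concludes that $\Opt_\SDP>0$ or finds $(X,Y)$ with $Y\succeq0$ whose SDP objective value and constraint violations are at most $\xi$. In the first case, $\Opt>0$. In the second, apply Proposition~\ref{prop:upper} to the constraints $p_i/(1+\xi)\leq1$. This gives $\Opt(\epsilon)\leq\xi<1$ for
\begin{align*}
\epsilon=(1+\xi)\big(1+(1+\delta/2)\rho(k,m)\big)-1\leq(1+\delta)\rho(k,m),
\end{align*}
where we used $1/k\leq\rho(k,m)\leq1$.
\end{proof}

\begin{remark}
Two cases remain open. We do not know whether the unconditional bound of Theorem~\ref{thm:size} extends to ellipsoidal QMPs or to $m=k^{1+o(1)}$. Also, both lower bounds hold for $m=\lfloor k^a\rfloor$ with $a\geq2$, but we do not claim that their leading constant is sharp there.
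\end{remark}

\end{document}
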